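# Discharging Totality Hypotheses in Reflective Grounded Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Ford's reflective grounded arithmetic (RGA) has no general deduction theorem. Decided hypotheses and $\Sigma_1$ hypotheses can be discharged, and Curry's paradox excludes a connective that discharges all hypotheses. This paper determines which $\Pi_2$ hypotheses, the claims that a computation is total, can be discharged by any choice of term. When arbitrary terms are allowed as conclusions, a $\Pi_2$ sentence can be discharged exactly when $I\Sigma_2$ proves it equivalent to a $\Sigma_1$ sentence. When conclusions are first-order and side hypotheses are $\Pi_2$ formulas, possibly with free function variables, the boundary moves up one level: a $\Pi_2$ formula can be discharged exactly when $I\Sigma_2$ proves it equivalent to a $\Sigma_2$ formula. Past this second boundary even negation is missing. No term, however recursive, both contradicts the formula and follows from every $\Pi_2$ context that contradicts it. The consistency of Peano arithmetic lies between the two boundaries, and the Paris–Harrington principle lies beyond both.

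## 1 Introduction

Curry's paradox is the usual explanation of why a logic with unrestricted recursion must do without conditional proof. The paradox uses a self-referential hypothesis, however, and it assumes one connective that works at every hypothesis. It says nothing about an ordinary hypothesis, such as the totality of a given computation, or about a conditional chosen separately for each conclusion.

This paper studies that question in *reflective grounded arithmetic* (RGA), an untyped arithmetic with unrestricted recursion and no primitive implication. Ford proves three results about discharge in RGA [7, §7.3].

1. The material conditional $\neg a\lor c$ discharges $a$ exactly when $a$ is provably decided.
2. If $D$ is provably decided for natural $y$, then $\Gamma,\exists y.D\vdash c$ holds exactly when $\Gamma\vdash\forall y.(\neg D\lor c)$.
3. No term former that commutes with substitution has both modus ponens and conditional proof at every hypothesis.

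We locate the boundary between the second and third results for $\Pi_2$ hypotheses without function variables. Our lower bounds assume nothing about the form of a conditional. It may be any RGA term, and it need not depend uniformly, or even computably, on the conclusion.

The main results are as follows.

- **First-order conclusions.** If a $\Pi_2$ formula is equivalent in $I\Sigma_2$ to a $\Sigma_2$ formula, it can be discharged before every first-order conclusion, in every $\Pi_2$ context (Theorem 4.1). Such contexts may contain free function variables.
- **Limit: no negation.** Every other $\Pi_2$ formula fails to be dischargeable already before the conclusion $0=1$, and already in $\Pi_2$ contexts (Theorem 5.1).
- **Limit: arbitrary conclusions.** A $\Pi_2$ sentence can be discharged before every term exactly when it is equivalent in $I\Sigma_2$ to a $\Sigma_1$ sentence (Theorem 5.2). Ford's second result is therefore optimal among $\Pi_2$ sentences.
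- **Stronger axioms.** In no extension of RGA by true $\Pi_2$ sentences does the formula "program $z$ is total" have a negation (Corollary 5.4).

The idea behind the first limit is the following. Suppose that $d$ is a negation of $\forall x\exists y\,E$. The hypothesis "if $x$ has a witness, then $q$ describes an evaluation making $d$ true" also contradicts $\forall x\exists y\,E$, so it entails $d$. We feed this entailment into itself infinitely often, trying to build an evaluation of $d$ out of nothing. The attempt stalls at a finite stage exactly when $\forall x\exists y\,E$ holds, and stalling is a $\Sigma_2$ property.

Section 2 fixes the systems, and Section 3 develops the tools. Section 4 constructs conditionals, and Section 5 proves the lower bounds. Section 6 discusses related work, and Section 7 concludes. Appendix A supplies the proofs about valuations. The proofs have not been machine-checked.

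## 2 Background

### 2.1 Reflective Grounded Arithmetic

We use named variables and consider well-formed terms only:
$$t ::= x \mid \bot \mid 0 \mid S\,t \mid t=t \mid \neg t \mid t\lor t \mid \lambda x.t \mid t\,t \mid \mathcal R \mid \mathcal A .$$
Formulas are terms. We write $t\,\mathsf N$ for $t=t$, $t\,\mathsf B$ for $t\lor\neg t$, $t\ne u$ for $\neg(t=u)$, and $t\land u$ for $\neg(\neg t\lor\neg u)$. The quantifiers are $\forall x.t:=\mathcal A(\lambda x.t)$ and $\exists x.t:=\neg\mathcal A(\lambda x.\neg t)$. The numeral of $n$ is $\bar n$, and $\mathsf F$ is $0=\bar 1$. The *head steps* are
$$(\lambda x.b)\,s\,\vec u\leadsto b[s/x]\,\vec u,\qquad \mathcal R\,g\,h\,0\,\vec u\leadsto g\,\vec u,\qquad \mathcal R\,g\,h\,(S\bar n)\,\vec u\leadsto h\,\bar n\,(\mathcal R\,g\,h\,\bar n)\,\vec u .$$

Judgments have the form $\Gamma\vdash c$, with $\Gamma$ a finite set of terms. The table lists the rules of [7, §3.2], omitting $\Gamma$. A slash means "infer", and $\leftrightarrows$ marks a rule that holds in both directions.

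| Group | Rules |
|---|---|
| Structural | hypothesis, weakening, cut, substitution of a term for a free variable |
| Truth values | $t\leftrightarrows t=\bar1$;  $\neg t\leftrightarrows t=0$;  $t\leftrightarrows\neg\neg t$;  $t,\neg t\,/\,c$ |
| Disjunction | $t\,/\,t\lor u$;  $u\,/\,t\lor u$;  $\neg t,\neg u\leftrightarrows\neg(t\lor u)$;  proof by cases |
| Equality | symmetry of $=$ and $\ne$;  $t=u,\ p[t/x]\,/\,p[u/x]$;  $t\,\mathsf N,u\,\mathsf N\,/\,(t=u)\,\mathsf B$;  $(t=u)\,\mathsf B\,/\,t\,\mathsf N\land u\,\mathsf N$ |
| Numbers | $0\,\mathsf N$;  $t\,\mathsf N\leftrightarrows(St)\,\mathsf N$;  $t\,\mathsf N\,/\,St\ne0$;  $t\ne u\leftrightarrows St\ne Su$;  $St=Su\,/\,t=u$;  $\bot\,\mathsf N\,/\,c$ |
| Conversion, for $t\leadsto t'$ | $t\leftrightarrows t'$;  $\neg t\,/\,\neg t'$;  $t'\,\mathsf N\,/\,t=t'$ |
| Recursor | $m\,\mathsf N,\ (h\,m\,(\mathcal R\,g\,h\,m))\,\mathsf N\,/\,\mathcal R\,g\,h\,(Sm)=h\,m\,(\mathcal R\,g\,h\,m)$ |
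| Induction, $x$ not free in $\Gamma$ | $c[0/x],\ (x\,\mathsf N,c\vdash c[Sx/x]),\ t\,\mathsf N\,/\,c[t/x]$ |
| Quantifier, $x$ fresh | $(x\,\mathsf N\vdash f\,x)\,/\,\mathcal A f$;  $\mathcal A f,\ t\,\mathsf N\,/\,f\,t$;  $\neg(f\,t),\ t\,\mathsf N\,/\,\neg\mathcal A f$;  $\neg\mathcal A f,\ (x\,\mathsf N,\neg(f\,x)\vdash c)\,/\,c$ |

The other rules are closed under substitution, after renaming eigenvariables. The substitution rule can therefore be eliminated from any derivation.

### 2.2 First-Order Formulas

Set aside two disjoint infinite sets of variables, the *number variables* and the unary *function variables*. A *function symbol* is a primitive recursive definition from zero, successor, projections and function variables. Every function in such a definition has at least one argument. *First-order formulas* are built by $\land,\lor,\forall,\exists$ from equations between the resulting terms. Their quantifiers bind number variables.

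*Positive arithmetic* $\mathsf P$ is intuitionistic natural deduction for these four operators. It has the rules for equality, the defining equations, the rule that $St=0$ entails everything, and the induction rule with side hypotheses. We write $\vdash_{\mathsf P}$ for derivability in $\mathsf P$.

As in primitive recursive arithmetic, bounded formulas reduce to equations. Each equation $E$ has a complementary equation $\bar E$, with $\vdash_{\mathsf P}E\lor\bar E$ and $E,\bar E\vdash_{\mathsf P}\mathsf F$. A $\Pi_2$ formula has the form $\forall x\exists y\,E$ with $E$ an equation, and the other prenex classes are defined likewise. We contract and pad quantifier blocks silently. A *$\Pi_2$ context* is a finite set of $\Pi_2$ formulas, which may have free variables of both sorts.

By $I\Sigma_2$ we mean classical arithmetic in this language with $\Pi_2$ induction. It includes $\Sigma_1$ induction and $\Sigma_1$ collection.

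First-order formulas are read as RGA terms. The initial functions become $\lambda\vec x.0$, $\lambda x.Sx$ and $\lambda\vec x.x_i$. Composition and recursion become
$$\lambda\vec x.\,g\,(h_1\vec x)\cdots(h_k\vec x)\qquad\text{and}\qquad\lambda\vec x\,y.\,\mathcal R\,(g\,\vec x)\,(\lambda k\,r.\,h\,\vec x\,k\,r)\,y .$$

The *guard* of a number variable $x$ is $x\,\mathsf N$. The guard of a function variable $q$ is $\forall x.(q\,x)\,\mathsf N$. We write $\Gamma\vdash_g c$ when RGA derives $c$ from $\Gamma$ together with the guards of the variables of these two sorts that are free in $\Gamma,c$. The guard of any other variable can be removed by substituting $0$ or $\lambda x.0$ and cutting.

**Lemma 2.1 (embedding).** *If $\Gamma\vdash_{\mathsf P}c$, then $\Gamma\vdash_g c$.*

*Proof.* As in [7, §5.3], induction on definitions shows that each function symbol is provably total on natural arguments and satisfies its defining equations. The initial functions and composition need only conversion. For recursion, use induction with the motive $(\mathcal R\,G\,H\,y)\,\mathsf N$, where $G,H$ are the two branches displayed above. Conversion gives the base case, and the recursor rule gives the step.

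Every first-order term is therefore provably natural under the guards. This supplies reflexivity and the typing premises of the quantifier and induction rules. The rules for $\land$ follow from those for $\neg\lor$ and $\neg\neg$. The rules for $\forall$ and $\exists$ follow from those for $\mathcal A$ and $\neg\mathcal A$ by conversion. To introduce $\exists x.\varphi$, for example, pass from $\varphi[t/x]$ to $(\neg\varphi[t/x])=0$, then to $(\lambda x.\neg\varphi)\,t=0$, and so to $\neg((\lambda x.\neg\varphi)\,t)$. The remaining rules are immediate. ∎

### 2.3 Conditionals

**Definition 2.2.** Let $a$ be a first-order formula and $c$ a term. A *conditional from $a$ to $c$* is a term $d$ with the following two properties.

- **Modus ponens:** $d,a\vdash_g c$.
- **Conditional proof:** for every $\Pi_2$ context $\Gamma$, if $\Gamma,a\vdash_g c$ then $\Gamma\vdash_g d$.

A *negation* of $a$ is a conditional from $a$ to $\mathsf F$.

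Any term that discharges $a$ before $c$ in all contexts is a conditional in this sense. The lower bounds below therefore apply to the unrestricted deduction theorem as well. A negation in this sense should not be confused with RGA's connective $\neg$, which only exchanges the values $0$ and $1$.

## 3 Core Metatheory

### 3.1 Translations

Fix a first-order formula $B(t)$, and put $j\varphi:=\forall t\,(\varphi\lor B(t))$, with $t$ not free in $\varphi$. The translation $\varphi^j$ puts $j$ in front of every equation, disjunction and existential subformula of $\varphi$. Bound variables and eigenvariables are kept apart from the parameters of $B$.

**Lemma 3.1 (translation).** *We have $\varphi\vdash_{\mathsf P}\varphi^j$. If $\Gamma\vdash_{\mathsf P}\varphi$, then $\Gamma^j\vdash_{\mathsf P}\varphi^j$.*

*Proof.* The first claim follows from $\varphi\vdash_{\mathsf P}j\varphi$ by induction on $\varphi$.

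If $\Delta,\varphi\vdash_{\mathsf P}j\psi$, then $\Delta,j\varphi\vdash_{\mathsf P}j\psi$: fix $t$ and argue by cases on $\varphi\lor B(t)$. Induction on $\psi$ now gives $j(\psi^j)\vdash_{\mathsf P}\psi^j$. Hence
$$\Delta,\varphi\vdash_{\mathsf P}\psi^j\quad\text{implies}\quad\Delta,j\varphi\vdash_{\mathsf P}\psi^j .$$
This handles the elimination of $\lor$ and $\exists$, substitution of equals, and the rule for $St=0$. Every other rule, including induction, translates directly, using $\varphi\vdash_{\mathsf P}j\varphi$ where needed. ∎

**Corollary 3.2.** *Let $\Gamma$ be any finite set of first-order formulas.*

1. *If $\Gamma,\forall y\,\bar E\vdash_{\mathsf P}\mathsf F$, then $\Gamma\vdash_{\mathsf P}\exists y\,E$.*
2. *If $\Gamma,\forall t\,B(t)\vdash_{\mathsf P}\mathsf F$, then $\Gamma,j\varphi\vdash_{\mathsf P}\varphi$ for every first-order $\varphi$.*

*Proof.* For (1), translate with the constant formula $\exists y\,E$ in place of $B$. The translation of $\forall y\,\bar E$ is provable, and the translation of $\mathsf F$ entails $\exists y\,E$.

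For (2), translate with the constant formula $\varphi$ in place of $B$. Both $\varphi$ and $B(t)$ entail the translation of $B(t)$. So $j\varphi$ entails the translation of $\forall t\,B(t)$, while the translation of $\mathsf F$ entails $\varphi$. ∎

**Lemma 3.3 (conservativity).** *If $\Gamma$ is a $\Pi_2$ context, $c$ is $\Pi_2$, and $I\Sigma_2\vdash\bigwedge\Gamma\to c$, then $\Gamma\vdash_{\mathsf P}c$.*

*Proof.* Form a Kripke model whose worlds are the finite $\mathsf P$-consistent sets of first-order formulas, ordered by inclusion. Its domain is the set of first-order terms. A world forces an equation when it derives that equation. Write classical formulas using $\forall$, implication and falsity.

A world $\Delta$ forces the negation of $E$ exactly when it derives $\bar E$. Equations are therefore stable under double negation, and the model validates classical logic for these formulas.

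Using a fresh variable, $\Delta$ forces $\forall y\neg E$ exactly when it derives $\forall y\,\bar E$. By Corollary 3.2(1), it forces $\neg\forall y\neg E$ exactly when it derives $\exists y\,E$. Forcing and derivability thus agree on $\Pi_2$ formulas.

Suppose that $\varphi$ is $\Pi_2$ and that $\Delta$ forces $\varphi(0)$ and $\forall n(\varphi(n)\to\varphi(Sn))$. For fresh $n$, the set $\Delta\cup\{\varphi(n)\}$ is either inconsistent or a world forcing $\varphi(Sn)$. In both cases it derives $\varphi(Sn)$. By the induction rule, $\Delta$ derives, and hence forces, every instance of $\varphi$.

The other axioms of $I\Sigma_2$ are plainly forced. Thus $\Gamma$ is either inconsistent or a world that forces $c$, and in both cases it derives $c$. ∎

### 3.2 Valuations

We need an effective semantics for all of RGA that also admits evaluations that are not well founded. This subsection takes place in $I\Sigma_2$. Fix an oracle, and an interpretation of the function variables in use that is primitive recursive in the oracle. Sets are recursively enumerable in the oracle and are given by indices.

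Treat function variables as constants, and add a *value constant* $\langle n\rangle$ for each number $n$. Each closed term is uniquely $H\,\vec u$, where its *head* $H$ is not an application.

A *fact* is a pair $(t,v)$, where $t$ is a closed term whose head is not a value constant and $v$ is a number. A *link* of this fact joins $p[t/y]$ and $p[\langle v\rangle/y]$, in either direction, where $p$ has no free variable except possibly $y$. A *chain* is a finite path of links. For a set $W$ of facts, write $s\sim t$ when a chain of links of facts in $W$ joins $s$ and $t$. Write $t\Downarrow v$ for $t\sim\langle v\rangle$, and call $t$ *true in $W$* when $t\Downarrow1$.

For $t=(\lambda x.b)\,s\,\vec u$, put $t^\downarrow=b[s/x]\,\vec u$. For $t=\mathcal R\,g\,h\,s\,\vec u$, put $t^\downarrow_0=g\,\vec u$ and $t^\downarrow_{m+1}=h\,\langle m\rangle\,(\mathcal R\,g\,h\,\langle m\rangle)\,\vec u$. A fact $(t,v)$ is *supported in $W$* when one of these rows applies.

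| $t$ | Condition |
|---|---|
| $0$ | $v=0$ |
| $S\,s$ | $s\Downarrow m$ and $v=m+1$ |
| $q\,s$ | $s\Downarrow m$, and the interpretation of $q$ sends $m$ to $v$ |
| $s=s'$ | $s\Downarrow m$ and $s'\Downarrow m'$, with $v=1$ if $m=m'$ and $v=0$ otherwise |
| $\neg s$ | $s\Downarrow m$ with $m\le1$, and $v=1-m$ |
| $s\lor s'$ | $v=1$ and some disjunct has value $1$, or $v=0$ and both have value $0$ |
| $(\lambda x.b)\,s\,\vec u$ | $t^\downarrow\Downarrow v$ |
| $\mathcal R\,g\,h\,s\,\vec u$ | $s\Downarrow m$ and $t^\downarrow_m\Downarrow v$ |
| $\mathcal A f$ | $v=0$, and $f\,\langle n\rangle\Downarrow0$ for some $n$ |
| $\mathcal A f$ | $v=1$, and $f\,\langle n\rangle\Downarrow1$ for every $n$ |

All rows but the last are *finitary*. Facts of the form $(\mathcal A f,1)$ are *universal*.

Support and consistency alone do not suffice. Adding a supported fact creates new links, and these may join terms that already had different values. We therefore impose a stronger condition.

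A *conflict* is a chain from $\langle m\rangle\,\vec u$ to $\langle n\rangle\,\vec u'$ with $m\ne n$. It is *tight* if no term strictly inside it has a value constant as head. A *marked conflict over $W$* is a conflict in which some links, of arbitrary facts, are marked *foreign*, and all other links belong to facts of $W$.

Call $W$ *safe* if, for each marked conflict $C$ over $W$, there is a tight marked conflict $C'$ over $W$ such that:

- the first or last link of $C'$ is foreign; and
- the facts of the foreign links of $C'$ form a submultiset of those of $C$.

A *valuation* is a safe set that supports each of its facts and contains every fact that it supports by a finitary row. Being a valuation is a $\Pi_2$ property of an index.

**Lemma 3.4 (valuations).** *The following are provable in $I\Sigma_2$, with all indices obtained primitive recursively.*

1. *A valuation exists. If a valuation supports a universal fact, it extends to a valuation containing that fact and no other new universal fact.*
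2. *In a valuation, each term has at most one value, and $\bot$ has none. If $t$ has a shape listed in the table and $t\Downarrow v$, then $(t,v)$ is supported.*
3. *In a valuation, $\bar n\sim\langle n\rangle$. If $t\leadsto t'$, then $t\Downarrow v$ exactly when $t'\Downarrow v$.*
4. *A given first-order equation or $\Sigma_1$ formula, with value constants for its parameters, is true in a valuation exactly when it holds. If a given $\Pi_2$ formula holds, every valuation extends to one in which it is true, and the only new universal fact is for that formula. The same applies to guards.*

**Theorem 3.5 (effective soundness).** *Fix an RGA derivation of $\Gamma\vdash c$ without the substitution rule. There is a primitive recursive function with the following property, provable in $I\Sigma_2$. Given an index of a valuation $W$, and value constants for the free variables that make $\Gamma$ true in $W$, it returns an index of a valuation $W'\supseteq W$ in which $c$ is true. Each universal fact in $W'\setminus W$ comes from the conclusion of a universal introduction in the derivation, by replacing variables with value constants.*

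Appendix A proves both statements.

### 3.3 From RGA to Positive Arithmetic

**Proposition 3.6 (transfer).** *For a $\Pi_2$ context $\Gamma$ and a first-order formula $c$, we have $\Gamma\vdash_g c$ exactly when $\Gamma\vdash_{\mathsf P}c$.*

*Proof.* One direction is Lemma 2.1. For the other, first put $c$ in prenex form. This is possible in $\mathsf P$ because $\varphi\lor\psi$ is equivalent to $\exists i\,((i\ne0\lor\varphi)\land(i=0\lor\psi))$, and both conjunction and disjunction with a decidable formula commute with the quantifiers. So let $c$ be $\forall x_1\exists y_1\cdots\forall x_k\exists y_k\,E$.

Take the function variables as the oracle, and interpret each by itself. Lemma 3.4 and Theorem 3.5 give an index, primitive recursive in the parameters, of a set $W$. From $\Gamma$, the theory $I\Sigma_2$ proves that $W$ is a valuation in which $c$ is true.

Define partial computable functions $Y_i(x_1,\dots,x_i)$ successively. Each searches $W$ for a value of $y_i$ that makes the rest of the formula true in $W$, using the earlier functions for $y_1,\dots,y_{i-1}$. By Lemma 3.4(2) and (4), $I\Sigma_2$ proves from $\Gamma$ the $\Pi_2$ formula
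$$\forall\vec x\,\exists\vec y\,\Bigl(\bigwedge_i Y_i(x_1,\dots,x_i)=y_i\ \land\ E\Bigr).$$
By Lemma 3.3, so does $\mathsf P$.

This formula entails $c$ in $\mathsf P$. Given $x_1,\dots,x_i$, instantiate the later variables by $0$ to obtain $y_i$. The earlier choices are unchanged, because each $Y_i$ is provably single-valued. ∎

## 4 Discharge beyond $\Sigma_1$

**Theorem 4.1 (discharge).** *Let $a$ be a $\Pi_2$ formula without function variables that is equivalent in $I\Sigma_2$ to a $\Sigma_2$ formula. Then $a$ has a first-order conditional to every first-order formula $c$. For derivability in $\mathsf P$, that conditional satisfies conditional proof in every first-order context.*

*Proof.* Write $a$ as $\forall x\exists y\,E$, and choose a $\Sigma_1$ formula $B(t)$ with $I\Sigma_2\vdash a\leftrightarrow\neg\forall t\,B(t)$. Lemma 3.3 gives
$$\vdash_{\mathsf P}\forall x\forall t\,(\exists y\,E\lor B(t))\qquad\text{and}\qquad a,\ \forall t\,B(t)\vdash_{\mathsf P}\mathsf F .$$
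Use this $B$ to define $j$. We show that $c^j$ is the required conditional.

The first judgment says that $\forall x\,j(\exists y\,E)$ is provable, so $a^j$ is provable. By Lemma 3.1, $\Gamma,a\vdash_{\mathsf P}c$ then implies $\Gamma\vdash_{\mathsf P}c^j$ for every first-order $\Gamma$. For $\Pi_2$ contexts, Proposition 3.6 turns this into conditional proof in RGA.

The second judgment and Corollary 3.2(2) give $a,j\varphi\vdash_{\mathsf P}\varphi$ for every $\varphi$. Induction on $c$ yields $a,c^j\vdash_{\mathsf P}c$. Modus ponens follows by Lemma 2.1. ∎

**Corollary 4.2.** *Every $\Sigma_2$ formula without function variables has a first-order conditional to every first-order formula.*

*Proof.* Write the formula as $\exists t\,\pi(t)$, with $\pi$ in $\Pi_1$ and $t$ not free in the conclusion $c$. Theorem 4.1 gives a conditional $d(t)$ from $\pi(t)$ to $c$. Then $\forall t\,d(t)$ is a conditional from $\exists t\,\pi(t)$ to $c$. ∎

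## 5 Limits: Negation and Recursive Conclusions

### 5.1 The Boundary for First-Order Conclusions

**Theorem 5.1 (the $\Sigma_2$ boundary).** *For a $\Pi_2$ formula $a$ without function variables, the following are equivalent.*

1. *$a$ has a first-order conditional to every first-order formula.*
2. *Some RGA term is a negation of $a$.*
3. *$a$ is equivalent in $I\Sigma_2$ to a $\Sigma_2$ formula.*

*Proof.* Theorem 4.1 gives (3)⇒(1), and (1)⇒(2) is immediate. Assume that $d$ is a negation of $a=\forall x\exists y\,E(x,y)$. Call $y$ a *witness for $x$* if $E(x,y)$ holds. We suppress the parameters of $a$.

Choose a number variable $x$ and a function variable $q$ that are not free in $a$ or $d$. We apply conditional proof only to a context whose free variables are $x$, $q$ and the parameters. Substituting $0$ or $\lambda x.0$, we may therefore assume that $d$ has no free variables except the parameters. We may also assume that $q$ is the only function variable in the derivations used.

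*Step 1: a hypothesis that contradicts $a$.* Decode the values of a function $h$ as pairs $h(s)=(X_s,w_s)$, where $X_s$ is a finite set of facts and $w_s$ is a number. Let $V(h)$ say that $\bigcup_sX_s$ is a valuation in which $d$ is true, with $q$ interpreted by $s\mapsto w_s$.

This is a $\Pi_2$ formula in $h$. Write $h{\restriction}s$ for $(h(0),\dots,h(s))$, and put the formula in the normal form
$$V(h)\ \leftrightarrow\ \forall r\,\exists s\,V_0(r,h{\restriction}s),$$
where $V_0$ is primitive recursive and persists when the finite sequence is extended.

The theory $I\Sigma_2$ proves
$$V(h)\to\neg a. \tag{i}$$
Indeed, suppose both $V(h)$ and $a$. By Lemma 3.4(4), extend the valuation to make $a$ true. Applying Theorem 3.5 to modus ponens gives a valuation in which $\mathsf F$ is true, which is impossible.

Let $G(q,x)$ be the $\Pi_2$ formula
$$\forall y\,\bigl(\text{$y$ is the least witness for $x$}\ \to\ V(s\mapsto q(y+s))\bigr).$$
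By (i), $G(q,x)$ contradicts $a$ in $I\Sigma_2$. Lemmas 3.3 and 2.1 give $G(q,x),a\vdash_g\mathsf F$. Conditional proof then gives $G(q,x)\vdash_g d$.

*Step 2: an operator.* Apply Lemma 3.4 and Theorem 3.5 to this last derivation, with oracle $q$ and with $q$ interpreted by itself. They give an index $e(x)$ such that, provably from $G(q,x)$, the set $W^q_{e(x)}$ is a valuation in which $d$ is true. Put
$$\Psi(x,q)(s)=\bigl(W^q_{e(x),s},\ q(s)\bigr),$$
where $W^q_{e,s}$ is the part enumerated in $s$ steps using no query above $s$. Then $\Psi(x,q){\restriction}s$ is a primitive recursive function of $x$ and $q{\restriction}s$. Moreover $I\Sigma_2$ proves
$$G(q,x)\to V(\Psi(x,q)). \tag{ii}$$

We now reason in $I\Sigma_2$. Statements (i) and (ii) remain available when any total computable function replaces the function variable, since $\Pi_2$ formulas in such a function are again $\Pi_2$.

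*Step 3: finite iterates.* For a finite sequence $\xi$ of numbers, define a function $h_\xi$. For the empty sequence it is constantly $0$. For a sequence $x\xi$ with first entry $x$, put $h_{x\xi}=\Psi(x,q_{x,\xi})$, where
$$q_{x,\xi}(s)=\begin{cases}h_\xi(s-y)&\text{if the least witness $y$ for $x$ exists and $y\le s$,}\\ 0&\text{otherwise.}\end{cases}$$
The sequence $h_\xi{\restriction}s$ is primitive recursive in $\xi$ and $s$. These functions have two properties.

- **(A)** If the last entry of $\xi$ has no witness, then $V(h_\xi)$.
- **(B)** If the last entry of $\xi$ has no witness at most $s$, then $h_{\xi\eta}{\restriction}s=h_\xi{\restriction}s$ for every sequence $\eta$.

For (A), fix the last entry and use $\Pi_2$ induction on the length of $\xi$. At length one, $G$ holds vacuously, so (ii) applies. If $V(h_\xi)$ holds, then $G(q_{x,\xi},x)$ holds for every $x$, and (ii) gives $V(h_{x\xi})$.

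For (B), use induction on the length of $\xi$ again. At length one, both inputs to $\Psi$ vanish up to $s$. Prefixing an entry preserves agreement up to $s$, because $\Psi(x,q){\restriction}s$ depends only on $x$ and $q{\restriction}s$.

*Step 4: the limit.* Let $b$ be the $\Pi_2$ formula
$$\forall\xi\,\forall r\,\exists x\,\exists s\ge r\ \bigl(\text{$x$ has no witness at most $s$, and }V_0(r,h_{\xi x}{\restriction}s)\bigr).$$
If $a$ fails, some $x$ has no witness. By (A), that $x$ serves for every $\xi$ and $r$. Hence $\neg a\to b$.

Conversely, assume $b$. Define $(x_r,s_r)$ recursively as the least pair that $b$ supplies for the sequence $(x_0,\dots,x_{r-1})$ and the number $r$. This recursion is total by $\Sigma_1$ induction. Put $\xi_r=(x_0,\dots,x_r)$ and
$$h(s)=h_{\xi_s}(s).$$

We claim that $h{\restriction}s_r=h_{\xi_r}{\restriction}s_r$. Let $s\le s_r$. If $s\ge r$, then $\xi_s$ extends $\xi_r$, and (B) applies to $\xi_r$ with bound $s_r$. If $s<r$, then $\xi_r$ extends $\xi_s$, and (B) applies to $\xi_s$ with bound $s_s\ge s$. In both cases $h_{\xi_s}(s)=h_{\xi_r}(s)$.

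Thus $V_0(r,h{\restriction}s_r)$ holds for every $r$, which is $V(h)$. By (i), $a$ fails. We have proved $a\leftrightarrow\neg b$ in $I\Sigma_2$, and $\neg b$ is $\Sigma_2$. ∎

### 5.2 The Boundary for Arbitrary Conclusions

The conditional of Theorem 4.1 is defined by recursion on the conclusion. The next theorem shows that no construction can extend it to all terms.

**Theorem 5.2 (the $\Sigma_1$ boundary).** *For a $\Pi_2$ sentence $a$ without function variables, the following are equivalent.*

1. *For every term $c$ there is a term $d$ such that, for every context $\Gamma$, we have $\Gamma,a\vdash c$ exactly when $\Gamma\vdash d$.*
2. *$a$ has a conditional to every term.*
3. *$a$ is equivalent in $I\Sigma_2$ to a $\Sigma_1$ sentence.*

*Proof.* Suppose that $a$ is equivalent in $I\Sigma_2$ to $\exists y\,D$, with $D$ an equation. By Lemmas 3.3 and 2.1, the two sentences entail each other in RGA. Since $y\,\mathsf N\vdash D\,\mathsf B$, Ford's second result in Section 1 gives (1). The implication (1)⇒(2) is immediate.

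Assume (2), and write $a$ as $\forall x\exists y\,(e(x,y)=0)$ for a function symbol $e$. We build a conclusion that unfolds to larger and larger copies of $a$.

*Step 1: the conclusion.* In the RGA term $\exists y.(e\,x\,y=0)$, replace every occurrence of $0$ by $\neg(x=x)$, and call the result $M$. All arities in the definition of $e$ are positive, so every closed subterm of $M$ is $\mathcal R$, $\mathcal A$ or an abstraction. Put
$$w_0=\lambda x.M,\qquad w_{k+1}=\lambda y.\,w_k\,y,\qquad c(z)=\mathcal R\ \mathcal A\ \bigl(\lambda n\,r\,w.\ r\,(\lambda y.\,w\,y)\bigr)\ z\ w_0 ,$$
where $z$ is a number variable. Head steps lead from $c(\bar k)$ to $\mathcal A\,w_k$, and from $w_k\,x$ to $M$.

Since $x\,\mathsf N\vdash(\neg(x=x))=0$, substitution of equals gives $a,x\,\mathsf N\vdash M$. Hence $a\vdash\mathcal A\,w_k$, and so $z=\bar k,\,a\vdash_g c(z)$ for each $k$.

Let $d$ be a conditional from $a$ to $c(z)$. Conditional proof gives $z=\bar k\vdash_g d$ for each $k$. By substitution, we may assume that $z$ is the only free variable of $d$.

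*Step 2: a $\Sigma_1$ sentence.* Fix a derivation $\pi$ of modus ponens without the substitution rule. Choose $k$ so that $\mathcal A\,w_k$ has more symbols than $a$ and than every term in $\pi$. A value constant counts as one symbol.

Apply Theorem 3.5 to $z=\bar k\vdash_g d$, with $z$ replaced by $\langle k\rangle$. This gives a fixed index of a set $W$ that is, provably in $I\Sigma_2$, a valuation making $d$ true. Let $\sigma$ be the $\Sigma_1$ sentence
$$(\mathcal A\,w_k,\,1)\in W .$$
We prove $\sigma\leftrightarrow a$ in $I\Sigma_2$.

If $\sigma$ holds, this fact is supported, so every $M[\langle n\rangle/x]$ is true in $W$. Since $\neg(\langle n\rangle=\langle n\rangle)\sim0$, Lemma 3.4(4) gives $\exists y\,(e(n,y)=0)$ for every $n$. Thus $a$ holds.

Conversely, suppose that $a$ holds. Extend $W$ to make $a$ true, and apply Theorem 3.5 to $\pi$. We obtain a valuation $W'$ in which $c(\langle k\rangle)$ is true. By Lemma 3.4(3), $\mathcal A\,w_k$ is true in $W'$.

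The term $\mathcal A\,w_k$ contains no value constant. Its proper closed subterms are $\mathcal R$, $\mathcal A$ and abstractions, and none of these is the term of a supported fact. The first nontrivial link in a chain from $\mathcal A\,w_k$ must therefore replace the whole term. By uniqueness of values, $(\mathcal A\,w_k,1)\in W'$.

Every universal fact in $W'\setminus W$ comes from $a$ or from a term of $\pi$, and so is smaller than this one. Hence $\sigma$ holds. ∎

### 5.3 Examples

**Corollary 5.3.**

1. *The sentence $\mathrm{Con}(\mathrm{PA})$ has a conditional to every first-order formula, but not to every term.*
2. *The Paris–Harrington principle is a true $\Pi_2$ sentence that has no negation in RGA.*

*Proof.* The sentence $\mathrm{Con}(\mathrm{PA})$ is $\Pi_1$, so Theorem 4.1 applies. If it were equivalent in $I\Sigma_2$ to a $\Sigma_1$ sentence, that sentence would be true and hence provable. This contradicts Gödel's second theorem. Theorem 5.2 now gives (1).

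Paris and Harrington prove that their principle is true and that, in PA, it implies uniform $\Sigma_1$ reflection for PA [13]. Suppose it were equivalent in $I\Sigma_2$ to a $\Sigma_2$ sentence $\theta$. Then $\theta$ would be true, and $\mathrm{PA}+\theta$ would prove reflection for the $\Pi_2$ sentence $\neg\theta$. So $\mathrm{PA}+\theta$ would prove its own consistency, which is impossible. Theorem 5.1 gives (2). ∎

**Corollary 5.4 (added axioms).** *Let $T$ be a set of $\Pi_2$ sentences without function variables. Theorem 5.1 holds for $\mathrm{RGA}+T$, with $I\Sigma_2+T$ in place of $I\Sigma_2$. If $T$ is true, the formula "program $z$ halts on every input" has no negation in $\mathrm{RGA}+T$.*

*Proof.* In the proofs of Theorems 4.1 and 5.1, add to each context the finitely many members of $T$ that it needs. Before each use of Theorem 3.5, make these members true by Lemma 3.4(4). Nothing else changes. The last claim follows because the set of total programs is $\Pi_2$-complete, and so has no $\Sigma_2$ definition. ∎

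## 6 Related Work

**Discharge in grounded arithmetic.** The closest results are Ford's three theorems listed in Section 1 [7]. His Curry argument concerns a uniform connective and a self-referential hypothesis. Corollary 5.3(2) needs one true arithmetical hypothesis, one conclusion, and no uniformity. The implication from (3) to (1) in Theorem 5.2 is his $\Sigma_1$ theorem, combined with Lemma 3.3.

**Translations and conservativity.** Lemma 3.1 is a standard translation by a nucleus, as in Aczel [1]. When $B$ is constant it is Friedman's translation [8], and Corollary 3.2(1) is his argument for Markov's rule. Lemma 3.3 adapts the forcing method of Coquand and Hofmann [6]; see also Avigad [4] and Burr [5]. Visser and Wehmeier showed that intuitionistic prenex induction is $\Pi_2$-conservative over intuitionistic $\Pi_2$ induction [14], which anticipates the role of $I\Sigma_2$ here. These techniques are not new, and our contribution is the two classifications.

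**Fixed points.** Valuations are effective relatives of Kripke's partial valuations [12], and Theorem 3.5 is a form of realizability. Lemma A.1 is a reduction in the style of Gentzen's consistency proof. Arai [3] and Granberg Olsson and Leigh [10] prove conservativity results for intuitionistic strictly positive fixed points. RGA additionally permits substitution of equals throughout untyped terms, which is the reason for the safety condition.

**Negation and the arithmetical hierarchy.** Fujiwara and Kurahashi show that, with double-negation elimination for $\Sigma_k$ formulas, the negation of a $\Pi_k$ formula has a $\Sigma_k$ form [9, Lemma 4.7]. We ask instead which individual formulas have a definable negation when no such principle is added.

Arai describes the formulas on the positive side of Theorem 5.1 [2, Theorem 4]. A formula is provably $\Delta_2$ in $I\Sigma_2$ exactly when, provably, its truth value is the limit of elementary guesses whose changes are counted down from a fixed ordinal below $\omega^{\omega^\omega}$. The limit construction in Theorem 5.1 resembles the category arguments for bounded subsets of Baire space [11].

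## 7 Conclusion

Totality hypotheses in RGA meet two boundaries. A $\Pi_2$ sentence can be discharged before all terms exactly when it is $\Sigma_1$ over $I\Sigma_2$. A $\Pi_2$ formula can be discharged before first-order conclusions, in $\Pi_2$ contexts, exactly when it is $\Sigma_2$ over $I\Sigma_2$. Beyond the second boundary it has no negation at all. The failure of conditional proof thus reaches true arithmetical sentences that involve no self-reference.

Two questions remain open. We do not classify hypotheses of higher quantifier complexity. We also do not know whether the conditional of Theorem 4.1 supports conditional proof for RGA derivations in all first-order contexts, as it does for derivations in $\mathsf P$.

## Appendix A: Valuations in Detail

All arguments in this appendix take place in $I\Sigma_2$.

### A.1 Conflicts

A link with context $p$ is a *head link* if $y$ is the head of $p$, and *passive* otherwise. Exactly one end of a head link has a value constant as head. The ends of a passive link have equally many arguments, and their heads have the same outermost symbol.

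A passive link *projects* to a single link of the same fact between each of the following:

- corresponding arguments of its ends;
- corresponding immediate subterms of their heads, when the heads are not abstractions;
- their reducts $t^\downarrow$, or their reducts $t^\downarrow_m$ for a fixed $m$, when these are defined.

In each case, perform the operation on $p$. It commutes with substituting a closed term for $y$. Appending closed arguments to both ends of a link also gives a link of the same fact.

Every conflict contains a tight conflict as a subchain. Indeed, among its terms headed by value constants, two consecutive ones have different heads. In a tight conflict, the first and last links are distinct head links, and all inner links are passive.

**Lemma A.1 (reduction).** *Suppose that the facts of both end links of a tight conflict are supported in $W$. Then there is a conflict consisting of links of facts in $W$, together with at most one link for each inner link, belonging to the same fact as that inner link.*

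*Proof.* Let the end facts be $(t,m)$ and $(t',n)$, with $m\ne n$. The inner links join $t\,\vec u$ to $t'\,\vec u'$, so the heads of $t$ and $t'$ have the same outermost symbol.

Suppose that the heads are abstractions. The supports give $\langle m\rangle\,\vec u\sim t^\downarrow\vec u$ and $t'^\downarrow\vec u'\sim\langle n\rangle\,\vec u'$. The projected inner links join $t^\downarrow\vec u$ to $t'^\downarrow\vec u'$. Together these form the required conflict.

Suppose that the heads are $\mathcal R$. The supports assign values $k$ and $k'$ to the two third arguments. If $k\ne k'$, the projected links between those arguments complete a conflict. If $k=k'$, use the preceding argument with the reducts $t^\downarrow_k$ and $t'^\downarrow_k$.

The heads cannot be $0$, since $m\ne n$. For $S$, $q$, $\neg$ and $=$, the supports assign different values to some pair of corresponding operands. For $\lor$, one support gives some disjunct the value $1$, and the other gives the corresponding disjunct the value $0$. For $\mathcal A$, the supports give $f\,\langle k\rangle$ and $f'\,\langle k\rangle$ different values for some $k$. In each case, join the two supporting chains by the projected inner links. ∎

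### A.2 Extension

Call a set *good* if it is safe and supports each of its facts. The empty set is good, because every conflict contains a tight one. The union of a uniformly enumerable increasing sequence of good sets is good, because a conflict has finitely many links.

**Lemma A.2 (extension).** *If $W$ is good and every fact of $X$ is supported in $W$, then $W\cup X$ is good.*

*Proof.* Support persists in larger sets, so only safety needs proof. Take a marked conflict over $W\cup X$. Label each unmarked link *old* or *new*, so that old links have their facts in $W$ and new links have their facts in $X$. We use $\Pi_2$ induction on the number of new links.

Apply the safety of $W$, temporarily counting the new links as foreign. Restore the labels in the resulting tight conflict through the submultiset inclusion. If an end link is foreign in the original sense, we are done.

Otherwise at least one end link is new, and both end facts are supported in $W$. Lemma A.1 gives a conflict with fewer new links and no additional foreign links. Apply the induction hypothesis. ∎

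For a good set $W$, let $W_0=W$, and obtain $W_{k+1}$ by adding every fact that $W_k$ supports by a finitary row. Each $W_k$ is good, by Lemma A.2 and $\Pi_2$ induction. Their union $\mathrm{cl}(W)$ is a valuation with no new universal fact. Its index is primitive recursive in that of $W$.

### A.3 Proof of Lemma 3.4

*Part (1).* The set $\mathrm{cl}(\emptyset)$ is a valuation. To add a supported universal fact, apply Lemma A.2 and then take the closure.

*Part (2).* Safety excludes a conflict with no foreign links, so values are unique.

Suppose that $t\Downarrow v$ and that $t$ is $\bot$ or has a shape in the table. Follow a chain from $t$ to its first term headed by a value constant. The last link so far is a head link of some fact $(t^\circ,w)\in W$, and passive links join $t$ to a term $t^\circ\vec u$. Since $(t^\circ,w)$ is supported, $t$ is not $\bot$.

If the head is an abstraction, then
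$$t^\downarrow\sim(t^\circ)^\downarrow\,\vec u\sim\langle w\rangle\,\vec u\sim t\Downarrow v .$$
If the head is $\mathcal R$, the support of $t^\circ$ gives its third argument a value $m$. The third argument of $t$ has the same value, and the same calculation applies to $t^\downarrow_m$.

For the other shapes, $\vec u$ is empty and $w=v$. Corresponding operands of $t$ and $t^\circ$ are related by $\sim$, so the support transfers to $t$.

*Part (3).* By part (2) and closure, the table characterizes the values of all its shapes, except that the last row is only a necessary condition. In particular $\bar n\sim\langle n\rangle$. The rows for $\lambda$ and $\mathcal R$ then give the claim about head steps.

*Part (4).* By induction on its definition, each function symbol applied to value constants has its intended value. Primitive recursion uses the row for $\mathcal R$ and $\Sigma_1$ induction. The claims for equations and $\Sigma_1$ formulas now follow from the table.

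If $\forall x\exists y\,E$ holds, all its instances are true in the valuation. Its universal fact is then supported, and part (1) applies. The same argument covers the guard of a function variable. The guard $\langle n\rangle\,\mathsf N$ is true in every valuation. ∎

### A.4 Proof of Theorem 3.5

We use induction on the derivation, externally to $I\Sigma_2$. A variable that is free in a premise but not in the conclusion, and is not an eigenvariable, is replaced by $\langle0\rangle$. Truth persists when a valuation grows.

*Structural rules.* Hypothesis uses the identity function, weakening reuses the function for its premise, and cut composes the two functions.

*Rules without hypothetical premises.* Apply the functions for the premises in succession, obtaining one valuation in which all premises are true. The conclusion is already true in that valuation, for the following reasons.

- The term $t=\bar1$ is true exactly when $t\Downarrow1$. The terms $t=0$ and $\neg t$ are each true exactly when $t\Downarrow0$. With the rows for $\neg$ and $\lor$, this verifies the rules for truth values and disjunction.
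- The premises $t,\neg t$ cannot both be true, and $\bot\,\mathsf N$ cannot be true.
- The term $t=u$ is true exactly when $t$ and $u$ have a common value. The term $t\ne u$ is true exactly when they have different values, and $(t=u)\,\mathsf B$ exactly when both have values. With the rows for $0$ and $S$, this verifies the symmetry, typing and number rules.
- If $t$ and $u$ have a common value, then $p[t/x]\sim p[u/x]$. This verifies substitution of equals.
- Lemma 3.4(3) verifies conversion.
- If $m\Downarrow k$, then $h\,m\,(\mathcal R\,g\,h\,m)\sim(\mathcal R\,g\,h\,(Sm))^\downarrow_{k+1}$. This verifies the recursor rule.
- If $t\Downarrow n$, then $f\,t\sim f\,\langle n\rangle$. The rows for $\mathcal A$ then verify universal elimination and the introduction of $\neg\mathcal A f$.

*Proof by cases and elimination of $\neg\mathcal A f$.* First make the major premise true. Search that valuation for a true disjunct, or for an $n$ with $f\,\langle n\rangle\Downarrow0$. The search succeeds by Lemma 3.4(2). Then apply the function for the corresponding hypothetical premise. An index that performs the search and then enumerates the resulting set is obtained primitive recursively.

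*Induction.* First obtain a valuation $W_0$ in which $c[0/x]$ and $t\,\mathsf N$ are true. Obtain $W_{k+1}$ from $W_k$ by the function for the step, with $x$ replaced by $\langle k\rangle$. The indices are primitive recursive in $k$.

By $\Pi_2$ induction, $W_k$ is a valuation that extends $W_0$, makes $c[\langle k\rangle/x]$ true, and has only the permitted new universal facts. Here we use $0\sim\langle0\rangle$ and $S\langle k\rangle\sim\langle k+1\rangle$. Search for the value $m$ of $t$, and return $W_m$.

*Universal introduction.* Put $W_0=W$. Obtain $W_{k+1}$ from $W_k$ by the function for the premise, with the eigenvariable replaced by $\langle k\rangle$. By $\Pi_2$ induction, these sets form an increasing sequence of valuations with only the permitted new universal facts.

Their union is a valuation in which every $f\,\langle k\rangle$ is true. Add $(\mathcal A f,1)$ by Lemma 3.4(1). This is the only step that creates a universal fact, which proves the last assertion of the theorem. ∎
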